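\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\cost}{\mathcal{C}}

\title{The Convergence Barrier in Fixed Dimension:\\ Optimal Rates for Deterministic First-Order Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-time gradient flows reach the minimizer within a time that does not depend on the initialization, but they use unbounded gains. We determine the best convergence rate once gain is paid for. The cost of a run is the integrated Lipschitz modulus of the dynamics in the state and the gradient, \emph{evaluated only on the trajectory}, plus the number of resets, plus a path-length term that penalizes exhaustive search and has an arbitrarily small weight $\eta$. Consider any deterministic first-order flow that is locally Lipschitz along its run, and any sufficiently large condition number $\kappa$. We construct a single Polyak-\L{}ojasiewicz function with Lipschitz gradient on which the relative error is at least $\frac1{32}\exp(-O(\mathrm{cost}/\kappa))$ at all times. Dimension $O(\kappa\log(\kappa/\eta))$ suffices, whatever the accuracy and the initial distance. For strongly convex functions the same holds with $\sqrt\kappa$ in the exponent, in dimension $O(\kappa^3\log(\kappa/\eta))$. Both exponents are attained, up to constant factors, by fixed-time flows. In particular, the fixed-time gradient flow studied by Budhraja et al.\ is rate-optimal under the Polyak-\L{}ojasiewicz inequality. The lower bounds also hold for deterministic discrete-time algorithms that make $1/\eta$ parallel queries per round.
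\end{abstract}

\section{Introduction and Related Work}

Differential equations are widely used to design optimization algorithms \cite{su,wibisono}, and their guarantees often look much stronger than those available in discrete time. Normalized gradient flows converge in finite time \cite{cortes}. The fixed-time stable gradient flow (FxTS-GF) of Garg and Panagou \cite{garg} converges within a time that is bounded over all initial points. Budhraja, Baranwal, Garg and Hota \cite{budhraja} studied its robustness, regret and discretization under the Polyak-\L{}ojasiewicz (PL) inequality, and proposed such flows as a way to break the convergence barrier of gradient methods.

Elapsed time cannot decide whether a barrier has been broken, because rescaling a vector field changes its settling time without changing its orbits; see \cite{wibisono,ozaslan,garg26}. A meaningful comparison has to charge for gain. The question is then whether some flow, with any nonlinearity and any amount of memory, makes more progress per unit of gain than the classical methods make per iteration. Since fixed-time stability concerns arbitrarily distant starts and exact convergence on a given space $\R^n$, the answer should hold with $n$ fixed.

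Existing continuous-time results do not settle this question. Muehlebach and Jordan \cite{mj} bound the local rate of autonomous $C^1$ dynamics by linearizing at the equilibrium, which is where a fixed-time flow fails to be differentiable. Ushiyama, Sato and Matsuo \cite{ush1,ush2} normalize time by the spectral radius of the Jacobian, and compare the rescalings of a given equation. Abdel Aal et al.\ \cite{aal} show that a gain budget $\mathcal B$ buys a contraction of at best $e^{-\mathcal B}$. Their bound is valid for known plants and involves no condition number.

In discrete time, $\Omega(\sqrt\kappa\log(1/\varepsilon))$ queries are needed for strongly convex functions \cite{ny,nesterov}, and $\Omega(\kappa\log(1/\varepsilon))$ for PL functions \cite{yue}. The usual proofs spend a new dimension on each query, so the dimension grows as $\varepsilon\to0$. (Nemirovski and Yudin \cite{ny} also treat the strongly convex case in fixed dimension, with a logarithmic loss. For recent work on asymptotic lower bounds, see \cite{hinder}.) A flow, however, observes a continuum of gradients, and these may span $\R^n$ in an arbitrarily short time.

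In this paper we prove that the barrier holds for all deterministic first-order flows that are locally Lipschitz along their runs. If $\kappa$ is large and $n$ exceeds a threshold independent of the accuracy, then each such flow has an objective on which
\[
\|x(t)-x^\star\|\ \ge\ \tfrac1{32}\,\|x(0)-x^\star\|\,e^{-C\,\cost(t)/\kappa}\qquad\text{throughout the run}.
\]
Here $\cost(t)$ is the cost of Definition~\ref{def:cost} and the objective satisfies the PL inequality. For strongly convex objectives, $\sqrt\kappa$ replaces $\kappa$ (Theorem~\ref{thm:main}). No bound is placed on the vector field away from the trajectory, so singular gains, adaptive gains and restarts are all allowed. For $C^1$ flows without resets, in the PL case and at a prescribed accuracy, it is even enough to charge for the Jacobian of the closed-loop system in place of the gain (Theorem~\ref{thm:jac}). We then derive the discrete-time consequence (Theorem~\ref{thm:disc}) and show that fixed-time flows attain both exponents (Theorems~\ref{thm:gf} and~\ref{thm:mom}).

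The hard objectives are chains in the tradition of \cite{ny,nesterov}. We borrow dead zones from Woodworth and Srebro \cite{ws}, product links from Carmon et al.\ \cite{carmon}, geometric scaling in the PL case from Yue, Fang and Lin \cite{yue}, and nearly orthogonal directions from Nemirovski \cite{nem94}. Two further ideas are needed. First, each link is localized, so that directions can be reused and an infinite chain fits in $\R^n$ with no loss in the rate. Second, each new direction is selected by a continuation argument on a sphere, which uses sensitivity bounds only along actual trajectories.

\medskip\noindent\textbf{Notation}: On $\R^n$, $\|\cdot\|$ is the Euclidean norm, and linear maps carry the operator norm. The transpose of $x$ is $x^\T$. The letters $c,C$ denote positive absolute constants that may change from line to line. A property holds \emph{near} a point if it holds in a neighborhood of that point.

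\section{Preliminaries}

We minimize $f:\R^n\to\R$. Fix $0<\mu\le L$ and put $\kappa=L/\mu$.

\begin{assumption}\label{as:pl}
The function $f$ has an $L$-Lipschitz gradient and a unique minimizer $x^\star$, with value $f^\star$, and $\frac12\|\nabla f(x)\|^2\ge\mu(f(x)-f^\star)$ for all $x$.
\end{assumption}

\begin{assumption}\label{as:sc}
The function $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}

Assumption~\ref{as:sc} implies Assumption~\ref{as:pl}, which by \cite{karimi} implies
\begin{equation}\label{eq:qg}
\tfrac\mu2\|x-x^\star\|^2\le f(x)-f^\star\le\tfrac L2\|x-x^\star\|^2 .
\end{equation}

\subsection{First-Order Methods and Their Cost}

Fix a weight $\eta\in(0,1]$.

\begin{definition}\label{def:method}
A \emph{mode} consists of a finite-dimensional normed space $Z$, an initial state, a $1$-Lipschitz map $X:Z\to\R^n$, a possibly empty \emph{batch} of at most $1/\eta$ points of $\R^n$, and dynamics
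\begin{equation}\label{eq:ode}
\dot z=F(t,z,g),\qquad x=X(z),\qquad g=\nabla f(x).
\end{equation}
The map $F$ is continuous on an open subset of $\R\times Z\times\R^n$, and is Lipschitz in $(z,g)$ near each point of that set. The mode \emph{inspects} its batch when it starts, and inspects $x(t)$ at time $t$.

A \emph{first-order method} starts at time $0$ in a mode that does not depend on $f$. Each mode may be ended, strictly after it starts, by a \emph{switch} to any new mode. These decisions are deterministic and causal: if two objectives agree near all points inspected before time $t$, the decision at time $t$ is the same for both. The \emph{run} continues as long as the solution exists in the domain of $F$ and the number of switches is finite.
\end{definition}

The method may depend on $n,\mu,L$ and on a bound $R$ for the initial distance. An ordinary flow has one mode and no batch. Switches model resets and discrete steps.

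\begin{definition}\label{def:cost}
The \emph{gain} of a run at time $t$ is
\[
\lambda(t)=\limsup_{(z,g)\to(z(t),g(t))}\frac{\|F(t,z,g)-F(t,z(t),g(t))\|}{\max\{\|z-z(t)\|,\ \|g-g(t)\|/L\}} .
\]
With $S(t)$ the number of switches in $(0,t]$, the \emph{cost} of the run is
\[
\cost(t)=\int_0^t\lambda(s)\,ds+S(t)+\eta\,\ell(t),\qquad \ell(t)=\int_0^t\frac{\|\dot x(s)\|}{\|x(s)-x^\star\|}\,ds .
\]
\end{definition}

The gain is measurable, and is locally bounded within a mode. For differentiable $F$ it lies between the maximum and the sum of $\|\partial_zF\|$ and $L\|\partial_gF\|$. For the gradient flow, $\int_0^t\lambda=Lt$ is the number of Euler steps of size $1/L$ needed to cover $[0,t]$. An increasing $C^1$ change of the time variable leaves all three terms of the cost unchanged.

Some charge for path length is necessary. A field that depends only on $t$ has zero gain and can sweep an arbitrarily fine grid, after which one switch moves to the best grid point. The theorems below allow $\eta$ to be exponentially small in $n$.

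\subsection{Fixed-Time Stable Gradient Flow (FxTS-GF)}

For $c_1,c_2>0$, $p_1>2$ and $p_2\in(1,2)$, FxTS-GF is
\begin{equation}\label{eq:fxts}
\dot x=-\gamma(\|\nabla f(x)\|)\nabla f(x),\qquad \gamma(s)=c_1s^{\frac1{p_1-1}-1}+c_2s^{\frac1{p_2-1}-1}.
\end{equation}
Under Assumption~\ref{as:pl} it converges in fixed time \cite{garg,budhraja}. Its field is smooth in $g\ne0$, so it is a first-order method whose run lasts until it reaches $x^\star$. We will use the comparison estimate behind such results, which is unaffected by downward jumps.

\begin{lemma}[\cite{polyakov}]\label{lem:fx}
Let a positive function on an interval satisfy $\dot V\le-b_1V^{\alpha_1}-b_2V^{\alpha_2}$, where $b_1,b_2>0$ and $0<\alpha_1<1<\alpha_2$. Then the interval has length at most $\frac1{b_1(1-\alpha_1)}+\frac1{b_2(\alpha_2-1)}$.
\end{lemma}

\section{Hard Objectives in Fixed Dimension}

We first describe a construction common to both function classes. Its parameters are $R>0$, an integer $N\ge2$, and numbers $\xi\ge4$ and $M\ge8\xi\sqrt N$. Put
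\[
q=1-\frac1N,\qquad \tau_k=\frac{R\,q^k}{2\xi\sqrt N},\qquad W=\lceil N\log(100MN)\rceil .
\]
Then $\frac14\le q^N\le\frac1e$ and $100MN\le q^{-W}\le(MN)^C$.

Call a sequence of unit vectors $u_0,u_1,\dots$ \emph{admissible} if $u_j\perp u_k$ whenever $0<|j-k|\le W$. If $n>W$, every finite admissible sequence can be continued. Splitting a sum into blocks of $N$ orthogonal terms gives
\begin{equation}\label{eq:block}
\Big\|\sum_{k\ge j}b_k\tau_ku_k\Big\|\le2\sqrt N\,\tau_j\qquad\text{whenever all }|b_k|\le1 .
\end{equation}
Define anchors and local coordinates by
\[
a_k=\xi\sum_{j<k}\tau_ju_j,\qquad x^\star=a_\infty,\qquad s_k(x)=u_k^\T(x-a_k)/\tau_k .
\]
Note that $a_k$ does not depend on $u_k$. By \eqref{eq:block} we have $\|x^\star\|\le R$ and, for $j<k\le\infty$,
\begin{equation}\label{eq:anchor}
\|a_k-a_j\|\le\tfrac14M\tau_j,\qquad |s_j(a_k)-\xi|\le\tfrac14Mq^W\le\tfrac1{10}.
\end{equation}
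The second bound holds because only indices beyond $j+W$ contribute to $s_j(a_k)-\xi$.

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$, and let $\chi_k(x)=\chi(\|x-a_k\|/(M\tau_k))$. A \emph{link} is a smooth function $h:\R^2\to\R$ such that:
\begin{itemize}
\item its first and second derivatives are bounded by an absolute constant;
\item it vanishes on $(-1,1)^2$ and is affine on $[\xi-\frac12,\xi+\frac12]^2$.
\end{itemize}
Let $\bar h$ be the maximum of $|h|$ on $[-2M,2M]^2$, so that $\bar h\le CM$. Given a link and a quadratic $G_0$, define
\begin{equation}\label{eq:chain}
H_k=h(s_{k-1},s_k),\qquad \phi_k=\tau_k^2\chi_kH_k,\qquad G_k=G_0+\sum_{j=1}^k\phi_j,\qquad G=\lim_{k\to\infty}G_k .
\end{equation}
On the support of $\chi_k$ we have $\|x-a_k\|\le M\tau_k$ and $\|x-a_{k-1}\|\le2M\tau_{k-1}$, and hence $|H_k|\le\bar h$.

\begin{lemma}[\textbf{Localization}]\label{lem:loc}
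For every admissible sequence, $G$ is $C^1$ on $\R^n$ and smooth away from $x^\star$. For each $x\ne x^\star$ there is a finite index set $I$ such that the vectors $u_j$, $j\in I\cup(I-1)$, are orthonormal and
\[
\nabla^2G(x)=\nabla^2G_0+\sum_{k\in I}\chi_k\tau_k^2\nabla^2H_k+\Delta,\qquad \|\Delta\|\le C\Big(\frac{\sqrt N}M+\frac{N\bar h}{M^2}\Big).
\]
The same representation holds for each $G_k$.
\end{lemma}

\begin{proof}
We have $\|\nabla\chi_k\|\le C/(M\tau_k)$, $\|\nabla^2\chi_k\|\le C/(M\tau_k)^2$ and
\begin{equation}\label{eq:gradH}
\tau_k\nabla H_k=q\,(\partial_1h)\,u_{k-1}+(\partial_2h)\,u_k .
\end{equation}
Thus $|\phi_k|\le\bar h\tau_k^2$ and $\|\nabla\phi_k\|\le C\tau_k$, so the series and its gradient converge uniformly.

Let $r=\|x-x^\star\|>0$ and apply \eqref{eq:anchor}. If $r>2M\tau_k$, then $\phi_k=0$ near $x$. Hence the sum is locally finite away from $x^\star$. If $r<\tau_k/4$, then $\chi_k=1$ near $x$, and $s_{k-1}(x),s_k(x)$ are within $0.35$ of $\xi$, so $\phi_k$ is affine near $x$. Let $I$ consist of the remaining indices. Any two of them differ by at most $N\log(8M)\le W-1$, which gives the orthonormality.

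The matrix $\Delta$ collects the terms in which $\chi_k$ is differentiated. These occur only when $\frac14M\tau_k\le r\le\frac54M\tau_k$, hence for at most $3N$ indices, all in $I$. The terms $\tau_k^2H_k\nabla^2\chi_k$ contribute at most $CN\bar h/M^2$. By \eqref{eq:gradH} and orthonormality, the matrix $\sum_k(\tau_k\nabla\chi_k)(\tau_k\nabla H_k)^\T$ and its transpose have Frobenius norm at most $C\sqrt N/M$. The argument applies equally to partial sums.
\end{proof}

\begin{lemma}[\textbf{Strongly Convex Chain}]\label{lem:sc}
For every $N\ge2$ one can choose $\xi$, $M\le CN^3$ and a link $h$, together with a quadratic $G_0$ depending on the sequence only through $u_0$, with the following property. For every admissible sequence, $G$ is $\frac1{14N^2}$-strongly convex with minimizer $x^\star$, and $G$ and all $G_k$ have $5$-Lipschitz gradients.
\end{lemma}

\begin{proof}
Fix a smooth $\psi$ with $\psi=0$ on $(-\infty,3]$, $\psi'=1$ on $[5,\infty)$ and $0\le\psi''\le1$. Take
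\[
\xi=7N,\qquad m=\frac1{7N^2},\qquad h(s,s')=\psi(s/q-s'),\qquad G_0(x)=\frac m2\|x\|^2-\tau_0u_0^\T x .
\]
Since $q\ge\frac12$, the function $h$ vanishes on $(-1,1)^2$. On $[\xi-\frac12,\xi+\frac12]^2$ we have $s/q-s'\ge\xi/(N-1)-\frac32>5$. So $h$ is a link.

Here $\tau_k^2\nabla^2H_k=\psi''\cdot(u_{k-1}-u_k)(u_{k-1}-u_k)^\T$. The sum over $I$ in Lemma~\ref{lem:loc} therefore has its eigenvalues in $[0,4]$. Also $\|\Delta\|\le CN/M$. Take $M=AN^3$, with an absolute constant $A\ge56$ so large that $\|\Delta\|\le m/2$. Away from $x^\star$, the Hessians of $G$ and $G_k$ then have their eigenvalues in $[m/2,5]$. Integration along segments gives the convexity and Lipschitz claims.

Finally, $\nabla\phi_k(x^\star)=\tau_k(u_{k-1}-u_k)$ by \eqref{eq:anchor}. Therefore
\[
\nabla G(x^\star)=mx^\star-\sum_{k\ge0}(\tau_k-\tau_{k+1})u_k=\Big(m-\frac1{N\xi}\Big)x^\star=0 .\qedhere
\]
\end{proof}

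\begin{lemma}[\textbf{PL Chain}]\label{lem:pl}
There is an absolute constant $L_0\ge1$ such that, for every $N\ge2$, one can choose $\xi$, $M\le C\sqrt N$, $h$ and $G_0$ in the same way with the following property. For every admissible sequence, $G$ and all $G_k$ have $L_0$-Lipschitz gradients, $x^\star$ is the unique minimizer of $G$, and $G-G(x^\star)\le CN\|\nabla G\|^2$.
\end{lemma}

\begin{proof}
Fix a smooth nondecreasing $\Psi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Fix a smooth $\Phi$ with $\Phi(-2)=0$ whose derivative takes values in $[0,4]$, equals $4$ on $[-1,5]$, and vanishes outside $[-2,6]$. Then $\Phi$ is bounded and nonnegative, and
\begin{equation}\label{eq:push}
s-\Phi'(s)\le-1\qquad\text{for }s<3 .
\end{equation}
Take
\[
\xi=4,\qquad h(s,s')=-\Psi(s)\Phi(s'),\qquad G_0(x)=\tfrac12\|x\|^2-4\tau_0u_0^\T x .
\]
This $h$ is a link with $\bar h\le C$. The sum over $I$ in Lemma~\ref{lem:loc} is tridiagonal with bounded entries in an orthonormal basis, and $\|\Delta\|\le C$ because $M\ge\sqrt N$. This gives $L_0$.

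Write $\nabla G(x)=x-x^\star+\sum_{k\ge0}e_k$, where $e_0=0$ and, for $k\ge1$,
\begin{align}
e_k&=\nabla\phi_k+4\tau_ku_k\nonumber\\
&=\tau_k\big(4-\chi_k\Psi(s_{k-1})\Phi'(s_k)\big)u_k-q\tau_k\chi_k\Psi'(s_{k-1})\Phi(s_k)\,u_{k-1}+\nu_k\,(x-a_k).\label{eq:ek}
\end{align}
The last term is $-\tau_k^2\Psi\Phi\nabla\chi_k$. It has $\nu_k\ge0$ and norm at most $C\tau_k/M$. By \eqref{eq:block} and $M\ge\sqrt N$, there is an absolute constant $C_1$ with
\begin{equation}\label{eq:tail}
\Big\|\sum_{k\ge j}e_k\Big\|\le C_1\sqrt N\,\tau_j\qquad(j\ge0).
\end{equation}
Now fix $M=\max\{32,8C_1\}\sqrt N$.

Let $r=\|x-x^\star\|>0$, and let $K$ be the first index with $2C_1\sqrt N\tau_K\le r$. For $k<K$ we have $r<M\tau_k/4$, so $\chi_k=1$ near $x$. Consequently,
\begin{equation}\label{eq:open}
e_k=\tau_k(4-\Phi'(s_k))u_k\qquad\text{if }1\le k<K\text{ and }s_{k-1}(x)\ge3 .
\end{equation}

\noindent\textbf{Case 1:} $s_k(x)\ge3$ for all $k<K$. By \eqref{eq:open}, for $k<K$ the vector $e_k$ is a nonnegative multiple of $u_k$, and it vanishes unless $s_k(x)>5>s_k(x^\star)$. Thus $e_k^\T(x-x^\star)\ge0$. The remaining terms have a sum of norm at most $r/2$, by \eqref{eq:tail}. Hence $\nabla G(x)^\T(x-x^\star)\ge r^2/2$, and $\|\nabla G(x)\|\ge r/2$.

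\noindent\textbf{Case 2:} there is a first index $j<K$ with $s_j(x)<3$. We estimate $u_j^\T\nabla G(x)$ term by term.
\begin{itemize}
\item For $k<j-W$ we have $r<\tau_k/4$, so $|s_k(x)-4|<\frac12$ and $e_k=0$.
\item For $j-W\le k<j$, the vector $e_k$ is a multiple of $u_k\perp u_j$.
\item By \eqref{eq:anchor}, \eqref{eq:push} and \eqref{eq:open}, $u_j^\T(x-x^\star+e_j)\le-0.9\,\tau_j$. For $j=0$ this follows directly from $s_0(x)<3$.
\item For $j<k\le j+W$ we have $u_j^\T(x-a_k)=\tau_j(s_j(x)-4)<0$, so \eqref{eq:ek} gives $u_j^\T e_k\le0$.
\item The terms with $k>j+W$ contribute at most $C_1\sqrt Nq^W\tau_j\le0.1\,\tau_j$.
\end{itemize}
Hence $\|\nabla G(x)\|\ge0.8\,\tau_j\ge0.4\,r/(C_1\sqrt N)$.

In both cases $\|\nabla G(x)\|\ge cr/\sqrt N$. Since $G-G_0$ is bounded, $G$ attains its minimum, and $x^\star$ is the only possible critical point. Finally, $G(x)-G(x^\star)\le L_0r^2/2\le CN\|\nabla G(x)\|^2$.
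\end{proof}

From now on we use one of these two chains and set $f=\beta G$ and $f_k=\beta G_k$, with $\beta=L/5$ or $\beta=L/L_0$ respectively. All these functions have $L$-Lipschitz gradients.

\section{Sensitivity Analysis}

We now show that a flow must pay a fixed amount to discover each direction. Define the truncated displacement
\[
\Pi_k(x)=\vartheta\Big(\frac{\|x-a_k\|}{2M\tau_k}\Big)\frac{x-a_k}{\tau_k},\qquad \vartheta(r)=\min\{1,\max\{2-r,0\}\}.
\]
This map is $(2/\tau_k)$-Lipschitz, has norm at most $2M$, and does not depend on $u_k$. It equals $(x-a_k)/\tau_k$ when $\|x-a_k\|\le2M\tau_k$, and it vanishes when $\|x-a_k\|\ge4M\tau_k$.

Say that a set is \emph{hidden from $u$ at level $k$} if $|u^\T\Pi_k(x)|\le\frac12$ at each of its points. For $u=u_k$ we omit the level. Since $h$ vanishes on $(-1,1)^2$,
\begin{equation}\label{eq:hidden}
x\text{ is hidden from }u_{k-1}\text{ and }u_k\quad\Longrightarrow\quad\phi_k=0\text{ near }x .
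\end{equation}
Indeed, either $x$ lies outside the support of $\chi_k$, or neither truncation acts at $x$, and then $|s_{k-1}(x)|,|s_k(x)|\le\frac12$.

A \emph{trace of level $j$} is the union of at most $1/\eta$ points and the image of a locally Lipschitz curve, possibly constant or empty, that satisfies
\[
\eta\int\frac{\|\dot x\|}{\|x-a_j\|+M\tau_j}\,dt\le1 .
\]
In the next two lemmas we assume
\begin{equation}\label{eq:dim}
n\ge C_2M^2\log(MN/\eta),
\end{equation}
with a sufficiently large absolute constant $C_2$. We are given $k\ge1$, admissible vectors $u_0,\dots,u_{k-1}$, and for each $1\le j<k$ a trace $\Gamma_j$ of level $j$ that is hidden from $u_j$.

\begin{lemma}[\textbf{Unexplored Directions}]\label{lem:thin}
Let $\Gamma_k$ be any trace of level $k$. Every subspace of codimension at most $W+1$ contains a unit vector $v$ with $|v^\T\Pi_k(x)|\le\frac1{32}$ for all $x\in\Gamma_1\cup\dots\cup\Gamma_k$.
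\end{lemma}

\begin{proof}
First let $j<k-W$. If $\Pi_k(x)\ne0$, then $\|x-a_k\|<4M\tau_k\le\tau_j/10$. By \eqref{eq:anchor}, $u_j^\T\Pi_j(x)=s_j(x)\ge\xi-\frac15$, so $x\notin\Gamma_j$. Thus $\Pi_k$ vanishes on all these older traces.

Now let $k-W\le j\le k$. On the support of $\Pi_k$ we have $\|x-a_j\|+M\tau_j\le6M\tau_j$. The image under $\Pi_k$ of the curve in $\Gamma_j$ therefore has length at most $12Mq^{-W}/\eta$. It follows that $\Pi_k(\Gamma_1\cup\dots\cup\Gamma_k)$ has a $\frac1{64}$-net of at most $(MN)^C/\eta$ points, each of norm at most $2M$.

By \eqref{eq:dim}, the subspace has dimension $d\ge n/2$. A uniformly random unit vector $v$ in it satisfies the spherical cap bound $\mathbb P(|v^\T y|>a\|y\|)\le2e^{-da^2/2}$ for all $y$ and $a>0$. So the probability that $|v^\T y|>\frac1{64}$ for some net point $y$ is at most
\[
2(MN)^C\eta^{-1}\exp\big(-n/(2^{16}M^2)\big)<1 .\qedhere
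\]
\end{proof}

Lemma~\ref{lem:thin} cannot be used directly to choose $u_k$, because the future trajectory depends on $u_k$. The next lemma removes this circularity.

Fix the maps $F,X$ of a mode, a time $t_0$, a state $z_0$, and a set $Y$ of at most $1/\eta$ points. Put
\[
\Gamma=\Gamma_1\cup\dots\cup\Gamma_{k-1}\cup Y\cup\{X(z_0)\}.
\]
Let $\mathbb S$ be the sphere of admissible choices for $u_k$. For $u\in\mathbb S$, write $f^u$ for $f_k$ with $u_k=u$. Let $z_u$ be the maximal forward solution of \eqref{eq:ode} for $f^u$ from $(t_0,z_0)$. Its interval of existence is empty if the initial data lie outside the domain of $F$. With $x_u=X(z_u)$ and $\lambda_u$ the gain of this solution, define
\[
P_u(t)=\int_{t_0}^t\Big(\lambda_u(s)+\frac{\eta\,\|\dot x_u(s)\|}{\|x_u(s)-a_k\|+M\tau_k}\Big)ds .
\]

\begin{lemma}[\textbf{Cost of One Direction}]\label{lem:key}
There is an absolute constant $\delta\in(0,1]$ with the following property. For some $u\in\mathbb S$, the set $\Gamma\cup\{x_u(t):P_u(t)\le\delta\}$ is hidden from $u$ at level $k$.
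\end{lemma}

\begin{proof}
Write $\tau=\tau_k$ and $\Pi=\Pi_k$.

\smallskip\noindent\textbf{Step 1: sensitivity along one trajectory.}
Let $u(\theta)$ be a unit-speed great circle in $\mathbb S$, and use the index $\theta$ in place of $u(\theta)$. From \eqref{eq:chain},
\[
\partial_\theta f^\theta(x)=\beta\tau\,\chi_k(x)\,\partial_2h(s_{k-1},s_k)\;u'(\theta)^\T(x-a_k).
\]
Differentiating in $x$, we find an absolute constant $b$ such that
\begin{equation}\label{eq:force}
\|\partial_\theta\nabla f^\theta(x)\|\le bL\tau\qquad\text{whenever }|u'(\theta)^\T\Pi(x)|\le1 .
\end{equation}
Choose $\delta\in(0,1]$ with $2b(e^\delta-1)\le\frac1{32}$.

Suppose that for one value of $\theta$ the solution exists on $[t_0,t]$, that $P_\theta(t)\le\delta$, and that $|u'(\theta)^\T\Pi(x_\theta(s))|\le1$ on $[t_0,t]$. Because $F$ is locally Lipschitz, the solutions for nearby $\theta'$ exist on $[t_0,t]$, and the quotients $\|z_{\theta'}(s)-z_\theta(s)\|/|\theta'-\theta|$ are uniformly bounded. Let $w(s)$ be their upper limit as $\theta'\to\theta$. By \eqref{eq:force}, the corresponding upper limit for the observed gradients is at most $L(w(s)+b\tau)$. The reverse Fatou lemma, applied to the integral form of \eqref{eq:ode}, gives
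\[
w(s)\le\int_{t_0}^s\lambda_\theta(s')\big(w(s')+b\tau\big)\,ds' .
\]
By Gr\"onwall's inequality, $w\le b\tau(e^\delta-1)$. Hence
\begin{equation}\label{eq:slow}
\limsup_{\theta'\to\theta}\frac{\|\Pi(x_{\theta'}(s))-\Pi(x_\theta(s))\|}{|\theta'-\theta|}\le\frac1{32}\qquad(t_0\le s\le t).
\end{equation}

\noindent\textbf{Step 2: the least exposed direction.}
Assume that the conclusion fails. Put $E^0(u)=\sup_{x\in\Gamma}|u^\T\Pi(x)|$, a Lipschitz function of $u$. Then every $u$ with $E^0(u)\le\frac12$ has a time $t_u$ in its interval of existence such that
\[
P_u(t_u)\le\delta,\qquad |u^\T\Pi(x_u(t_u))|>\tfrac12 .
\]
For $t\ge t_0$ define the exposure
\[
E(t,u)=\min\Big\{\tfrac12,\ \max\Big\{E^0(u),\ \sup_{s\le t}|u^\T\Pi(x_u(s))|\Big\}\Big\},
\]
where $s$ ranges over times at which the solution exists. It has three properties.
\begin{enumerate}
\item[(a)] If $E(t,u)<\frac12$, then $t<t_u$. So the solution exists on $[t_0,t]$ and $P_u(t)\le\delta$.
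\item[(b)] For each $u$, the function $E(\cdot,u)$ is nondecreasing and eventually equals $\frac12$.
\item[(c)] $E$ is jointly continuous. Where $E^0(u)\ge\frac12$, this follows from $\min\{\frac12,E^0\}\le E\le\frac12$. Otherwise, the solutions for $\tilde u$ near $u$ exist on $[t_0,t_u]$, depend continuously on $\tilde u$, and satisfy $|\tilde u^\T\Pi(x_{\tilde u}(t_u))|>\frac12$. So only this compact interval matters.
\end{enumerate}
The function $E_{\min}(t)=\min_{u\in\mathbb S}E(t,u)$ is thus continuous. Lemma~\ref{lem:thin} gives $E_{\min}(t_0)\le\frac1{32}$. The compact sets $\{u:E(t,u)\le\frac14\}$ decrease in $t$ and have empty intersection, so one of them is empty. Therefore there are $t$ and $u$ with
\[
E(t,u)=E_{\min}(t)=\tfrac14 .
\]

\noindent\textbf{Step 3: rotation to a less exposed direction.}
By (a), $Y\cup x_u([t_0,t])$ is a trace of level $k$. Lemma~\ref{lem:thin} gives $v\in\mathbb S$ with $v\perp u$ and $|v^\T\Pi|\le\frac1{32}$ on $\Gamma\cup x_u([t_0,t])$. Let $u(\theta)=u\cos\theta+v\sin\theta$. Whenever its solution exists on $[t_0,t]$, put
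\[
D(\theta)=\max_{t_0\le s\le t}\|\Pi(x_\theta(s))-\Pi(x_u(s))\| .
\]
Let $\bar\theta$ be the supremum of those $\theta\le\pi/2$ for which $D$ is defined and at most $\frac18$ on $[0,\theta]$. By continuous dependence, $\bar\theta>0$.

For $\theta<\bar\theta$, both $|u(\theta)^\T\Pi|$ and $|u'(\theta)^\T\Pi|$ are at most $\frac14+\frac1{32}+\frac18=\frac{13}{32}$ on $\Gamma\cup x_\theta([t_0,t])$. By (a), $P_\theta(t)\le\delta$. So \eqref{eq:slow} holds at every such $\theta$, and consequently $D(\theta)\le\theta/32$.

By (c), $E(t,u(\bar\theta))\le\frac{13}{32}$. Hence the solution at $\bar\theta$ also exists on $[t_0,t]$, and $D(\bar\theta)\le\pi/64<\frac1{16}$. If $\bar\theta<\pi/2$, continuous dependence would contradict the definition of $\bar\theta$. Thus $\bar\theta=\pi/2$, and
\[
E(t,v)\le\tfrac1{32}+\tfrac1{16}<\tfrac14=E_{\min}(t),
\]
a contradiction.
\end{proof}

\section{The Convergence Barrier}

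We can now prove the main result.

\begin{theorem}[\textbf{Convergence Barrier}]\label{thm:main}
There are absolute constants $\kappa_0$ and $C$ such that the following holds. Let $\kappa\ge\kappa_0$, $R>0$ and $\eta\in(0,1]$, and fix any first-order method on $\R^n$ as in Definition~\ref{def:method}.
\begin{enumerate}
\item[(i)] If $n\ge C\kappa\log(\kappa/\eta)$, there is a function $f$ satisfying Assumption~\ref{as:pl}, with $\|x(0)-x^\star\|\le R$, such that at every time of the run
\[
\|x(t)-x^\star\|\ge\frac R{32}\exp\Big(-\frac{C\,\cost(t)}\kappa\Big).
\]
\item[(ii)] If $n\ge C\kappa^3\log(\kappa/\eta)$, there is a function $f$ satisfying Assumption~\ref{as:sc}, with $\|x(0)-x^\star\|\le R$, such that at every time of the run
\[
\|x(t)-x^\star\|\ge\frac R{32}\exp\Big(-\frac{C\,\cost(t)}{\sqrt\kappa}\Big).
\]
\end{enumerate}
In both cases $f$ is $C^\infty$ away from $x^\star$.
\end{theorem}

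\begin{proof}
Translate so that $x(0)=0$. For (i), use Lemma~\ref{lem:pl} with $N=\lfloor c\kappa\rfloor$ and $c$ small. For (ii), use Lemma~\ref{lem:sc} with $N=\lfloor\sqrt{\kappa/70}\rfloor$. Then $N\ge2$, condition \eqref{eq:dim} holds, and $f$ lies in the required class for every admissible sequence. It remains to choose the sequence.

Take any unit vector $u_0$. We divide the run into phases $k=1,2,\dots$, the first of which starts at time $0$. Phase $k$ produces a vector $u_k$ and a trace $\Gamma_k$ of level $k$ such that
\begin{equation}\label{eq:inv}
\Gamma_1\cup\dots\cup\Gamma_k\text{ is hidden from }u_k .
\end{equation}
At the start of phase $k$, apply Lemma~\ref{lem:key} to the current time, mode and state. Let $Y$ be the batch of the mode if the mode starts at this time, and let $Y$ be empty otherwise. Take $u_k$ to be the vector that the lemma provides. By \eqref{eq:hidden}, $f_k=f_{k-1}$ near the earlier traces. So replacing $f_{k-1}$ by $f_k$ changes nothing in the earlier phases.

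Continue the run on $f_k$, and end the phase at the first later time at which $P_{u_k}$ equals $\delta$ or the method switches. That time belongs to the next phase. Let $\Gamma_k$ consist of $Y$, the starting point, and the curve traversed during the phase. This is a trace of level $k$, and Lemma~\ref{lem:key} gives \eqref{eq:inv}. If neither event occurs, the phase takes up the rest of the run. In that case we let all later traces be empty and choose the later vectors by Lemma~\ref{lem:thin}, so that \eqref{eq:inv} still holds.

Consider now the limit function $f$. By \eqref{eq:inv}, the closure of $\Gamma_k$ is hidden from every $u_j$ with $j\ge k$. In particular it does not contain $x^\star$, by \eqref{eq:anchor}. The series \eqref{eq:chain} is locally finite away from $x^\star$, so \eqref{eq:hidden} shows that $f=f_k$ near this closure. By uniqueness of solutions and causality, the run on $f$ passes through exactly the phases constructed. If there is a last phase, the run on $f$ cannot extend beyond it, since the same extension or switch would then occur for $f_k$.

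By \eqref{eq:anchor}, $\|x-x^\star\|\le\|x-a_k\|+M\tau_k$ for every $x$. So each completed phase adds at least $\delta$ to the cost. At a time lying beyond infinitely many completed phases, the cost is infinite and there is nothing to prove. Any other time $t$ lies in some phase $k$, and then $k\le1+\cost(t)/\delta$.

The point $x=x(t)$ is hidden from the orthonormal vectors $u_j$, $k\le j<k+N$, and $\tau_j\ge\tau_k/4$ for these $j$. If $\|x-a_j\|>2M\tau_j$ for one of them, then $\|x-x^\star\|\ge M\tau_j\ge\xi\sqrt N\tau_k$. Otherwise $|s_j(x)|\le\frac12$ for all of them, and
\[
|u_j^\T(x-x^\star)|\ge(\xi-0.6)\,\tau_j\ge\xi\tau_k/8\qquad(k\le j<k+N).
\]
In either case,
\[
\|x(t)-x^\star\|\ge\frac{\xi\sqrt N\tau_k}8=\frac{R\,q^k}{16}\ge\frac R{32}\,4^{-\cost(t)/(\delta N)} .\qedhere
\]
\end{proof}

The gain $\lambda$ measures the dependence of $F$ on the state and on the gradient separately. One might hope to do better by making these two contributions cancel in the closed-loop Jacobian. On the PL class this does not help.

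Consider a method with one mode, with Euclidean state space $Z=\R^n\times\R^m$, with $X$ the first projection, and with $F$ of class $C^1$. Let $j_f(t)$ be the local Lipschitz constant of $z\mapsto F(t,z,\nabla f(Xz))$ at $z(t)$, that is, the limit of its Lipschitz constants on shrinking balls. Where $f$ is $C^2$, this is the norm of the Jacobian. Put
\[
\mathcal J_f(t)=\int_0^tj_f(s)\,ds+\eta\,\ell(t).
\]

\begin{theorem}[\textbf{Closed-Loop Barrier}]\label{thm:jac}
Let $\kappa\ge6\kappa_0$, $n\ge C\kappa\log(\kappa/\eta)$ and $0<\varepsilon<R/64$. For every such flow there is a function $f$ satisfying Assumption~\ref{as:pl}, with $\|x(0)-x^\star\|\le R$, for which
\[
\|x(t)-x^\star\|\le\varepsilon\quad\Longrightarrow\quad\mathcal J_f(t)\ge c\,\kappa\log\frac R{64\varepsilon}.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main}(i) with the constants $2\mu$ and $L'=L/3$, and call the resulting function $f$. If its run never comes within $\varepsilon$ of $x^\star$, we are done. Otherwise let $T$ be the first time at which the distance is $2\varepsilon$. Then $\cost(T)\ge c\kappa\log(R/(64\varepsilon))$, where the gain is defined with $L'$.

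Along this run put $B=\partial_gF$ and $J=\partial_zF+B\,\nabla^2f\,X$. On $[0,T]$ we have $j_f=\|J\|$ and
\begin{equation}\label{eq:lamJ}
\lambda\le\|\partial_zF\|+L'\|B\|\le j_f+2L'\|B\| .
\end{equation}
Let $\omega$ be a periodic $C^1$ function with $\omega''=\pm1$ alternately on consecutive unit intervals. Let $\zeta:\R^n\to[0,1]$ be smooth and compactly supported, equal to $1$ near $x([0,T])$ and to $0$ near $x^\star$. Define
\[
\tilde f(x)=f(x)+L'\sigma^2\zeta(x)\sum_{i=1}^n\omega(x_i/\sigma).
\]
As $\sigma\to0$, we have $\tilde f\to f$ uniformly together with the gradients, and $\nabla\tilde f$ is $(2L'+o(1))$-Lipschitz. On the support of $\zeta$, both $f-f^\star$ and $\frac12\|\nabla f\|^2-\mu(f-f^\star)$ are bounded below by positive numbers. So for small $\sigma$, the function $\tilde f$ satisfies Assumption~\ref{as:pl} with the same minimizer. Its run converges uniformly on $[0,T]$ to the run on $f$, and therefore stays farther than $\varepsilon$ from $x^\star$ on this interval.

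Each point of the new run lies in the closure of a grid cell of side $\sigma$. Within that cell and near that point, $\nabla^2\tilde f=\nabla^2f+L'\Sigma$ for a diagonal sign matrix $\Sigma$. Since $\|B\Sigma X\|=\|B\|$, we obtain
\[
j_{\tilde f}\ge L'\|B\|-j_f-o(1)
\]
uniformly on $[0,T]$. Together with \eqref{eq:lamJ}, this gives $\cost(T)\le3\mathcal J_f(T)+2\mathcal J_{\tilde f}(T)+o(1)$. For small $\sigma$, one of $f$ and $\tilde f$ therefore has $\mathcal J(T)\ge\cost(T)/6$.
\end{proof}

\section{Consequences for Discretization}

Consider a deterministic algorithm that, in round $i=0,1,\dots$, chooses an iterate $x_i$ and at most $1/\eta$ further points. It then receives the value of $f$, and all derivatives that exist, at each of these points.

\begin{theorem}[\textbf{Discrete-Time Barrier}]\label{thm:disc}
Under the conditions on $\kappa$ and $n$ in Theorem~\ref{thm:main}(i), for every such algorithm and every $R>0$ there is a function satisfying Assumption~\ref{as:pl}, with $\|x_0-x^\star\|\le R$, such that
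\[
\|x_i-x^\star\|\ge\frac R{32}\,e^{-Ci/\kappa}\qquad\text{for all }i\ge0 .
\]
Under the conditions of Theorem~\ref{thm:main}(ii), the same holds with Assumption~\ref{as:sc} and with $\sqrt\kappa$ in the exponent.
\end{theorem}

\begin{proof}
Represent round $i$ by a mode on $[i,i+1)$ with $F=0$, output $x_i$, and the further points as its batch. Then $\cost(i)=i$, and Theorem~\ref{thm:main} applies.
\end{proof}

Take $\eta=1$. In a fixed dimension of order $\kappa\log\kappa$, every deterministic discretization of every flow needs $\Omega(\kappa\log(R/(32\varepsilon)))$ gradient evaluations in the worst case under Assumption~\ref{as:pl}. The iteration bound for the Euler scheme in \cite[Theorem~4]{budhraja} is inversely proportional to the step size. Consequently the admissible step size there cannot be chosen uniformly over this class and over all initial points.

\section{Optimality of FxTS Flows}

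It remains to show that the two exponents in Theorem~\ref{thm:main} are attained.

\begin{theorem}[\textbf{Optimality of FxTS-GF}]\label{thm:gf}
Under Assumption~\ref{as:pl}, for every $n$ and every $\eta\in(0,1]$, the flow \eqref{eq:fxts} satisfies
\[
\|x(t)-x^\star\|\le\sqrt\kappa\,\|x(0)-x^\star\|\exp\Big(-\frac{p_2-1}{p_2}\cdot\frac{\cost(t)}\kappa\Big).
\]
\end{theorem}

\begin{proof}
The derivative of $g\mapsto\gamma(\|g\|)g$ is symmetric. With $s=\|g\|$, its eigenvalues are among $\gamma(s)$ and $(s\gamma(s))'$, and both lie in $(0,\gamma(s)/(p_2-1)]$. Hence $\lambda\le L\gamma/(p_2-1)$. Also $\|\dot x\|\le L\gamma\|x-x^\star\|$. Therefore $\cost(t)\le\frac{p_2}{p_2-1}L\int_0^t\gamma$.

On the other hand, $V=f-f^\star$ satisfies $\dot V=-\gamma\|\nabla f\|^2\le-2\mu\gamma V$. Integrating and using \eqref{eq:qg} gives the claim.
\end{proof}

Thus no method in our class, with or without momentum, improves the worst-case exponent of FxTS-GF on PL functions by more than a constant factor in the dimensions covered by Theorem~\ref{thm:main}. Under strong convexity, momentum does help. We cannot use \cite[Theorem~5]{budhraja} to show this, because it assumes that the scaling function is decreasing on $(0,\infty)$, whereas that function tends to infinity. We rescale the heavy-ball flow instead; see \cite{zhou} for related scaled momentum flows.

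Put $\rho=1/\sqrt\kappa$, $y=\nabla f(x)/L$, $w=(\|v\|^2+\|y\|^2)^{1/2}$ and $\gamma=w^{-1/2}+w^{1/2}$. On the domain $w>0$, consider
\begin{equation}\label{eq:mom}
\dot x=\gamma v,\qquad\dot v=-\gamma(2\rho v+y),\qquad v(0)=0,
\end{equation}
with a switch that resets $v$ to $0$ whenever $\|v\|$ reaches $4\sqrt\kappa\|y\|$.

\begin{theorem}[\textbf{Optimal FxTS Flow with Momentum}]\label{thm:mom}
Under Assumption~\ref{as:sc}, the method \eqref{eq:mom} converges to $x^\star$ within time $4\sqrt\kappa\,(6^{1/4}+(2\kappa)^{1/4})$ from every initial point. If $\eta\le1/\sqrt\kappa$, then with the Euclidean norm on $(x,v)$,
\[
\|x(t)-x^\star\|\le\sqrt{2\kappa}\,\|x(0)-x^\star\|\exp\Big(-\frac{\cost(t)}{22\sqrt\kappa}\Big).
\]
\end{theorem}

\begin{proof}
Let $e=x-x^\star$. We use the standard Lyapunov function \cite{wilson}
\[
V=\frac{f(x)-f^\star}L+\frac12\|v+\rho e\|^2 .
\]
Strong convexity gives $e^\T y\ge(f-f^\star)/L+\rho^2\|e\|^2/2$. Between resets, therefore,
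\[
\dot V=-\gamma\rho\big(\|v\|^2+\rho\,e^\T v+e^\T y\big)\le-\gamma\rho V .
\]
We also have $\frac12\max\{\rho^2\|e\|^2,\|y\|^2\}\le(f-f^\star)/L\le\frac\kappa2\|y\|^2$. It follows that $\|v\|^2\le4V$ and $V/(2\kappa)\le w^2\le6V$. A reset replaces $V$ by a value at most $\kappa\|y\|^2=\|v\|^2/16\le V/4$.

The state is thus bounded, and the run can end only with $V\to0$. Moreover,
\[
\dot V\le-\rho\,6^{-1/4}V^{3/4}-\rho\,(2\kappa)^{-1/4}V^{5/4},
\]
so Lemma~\ref{lem:fx} gives the bound on the settling time.

The field is $\gamma$ times a linear map of $(v,y)$ of norm at most $3$, and $w|\gamma'(w)|\le\gamma/2$. Hence $\lambda\le\frac92\sqrt2\,\gamma\le7\gamma$. Between resets $\|v\|\le4\sqrt\kappa\|e\|$, so $\eta\dot\ell\le4\gamma$. Thus $\cost(t)\le11\int_0^t\gamma+S(t)$, and
\[
V(t)\le V(0)\,4^{-S(t)}e^{-\rho\int_0^t\gamma}\le V(0)\,e^{-\rho\,\cost(t)/11}.
\]
The claim follows from $V(0)\le\|e(0)\|^2$ and $\|e\|^2\le2\kappa V$.
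\end{proof}

\section{Conclusion}

For large $\kappa$, and in a dimension that does not depend on the accuracy, the optimal linear rate per unit of cost is of order $1/\kappa$ under the PL inequality and $1/\sqrt\kappa$ under strong convexity. Fixed-time flows attain these rates and cannot exceed them. Their settling time is independent of the initialization, but their worst-case cost is not.

The results do not cover randomized methods, or the continuation of a run through points where its field is not locally Lipschitz. The hard function depends on the method and is not claimed to be twice differentiable at its minimizer. We have not optimized the dimension thresholds, and we do not know whether Theorem~\ref{thm:jac} has a strongly convex counterpart.

\begin{thebibliography}{99}\small
\bibitem{aal} O.~F. Abdel Aal, J.~Chen, J.~Viola and Y.~Chen. Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs. arXiv:2610.17484, 2026.
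\bibitem{budhraja} P.~Budhraja, M.~Baranwal, K.~Garg and A.~Hota. Breaking the convergence barrier: optimization via fixed-time convergent flows. \emph{AAAI}, 2022. arXiv:2112.01363.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
\bibitem{cortes} J.~Cort\'es. Finite-time convergent gradient flows with applications to network consensus. \emph{Automatica}, 2006.
\bibitem{garg26} K.~Garg. Equivalence of finite- and fixed-time stability to asymptotic stability. arXiv:2603.22802, 2026.
\bibitem{garg} K.~Garg and D.~Panagou. Fixed-time stable gradient flows: applications to continuous-time optimization. \emph{IEEE Transactions on Automatic Control}, 2021.
\bibitem{hinder} O.~Hinder and Y.~Jiang. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303, 2026.
\bibitem{karimi} H.~Karimi, J.~Nutini and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-\L{}ojasiewicz condition. \emph{ECML PKDD}, 2016.
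\bibitem{mj} M.~Muehlebach and M.~I. Jordan. Continuous-time lower bounds for gradient-based algorithms. \emph{ICML}, 2020. arXiv:2002.03546.
\bibitem{nem94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 1994.
\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{ozaslan} I.~K. Ozaslan and M.~R. Jovanovi\'c. From exponential to finite/fixed-time stability: applications to optimization. \emph{IEEE CDC}, 2024.
\bibitem{polyakov} A.~Polyakov. Nonlinear feedback design for fixed-time stabilization of linear control systems. \emph{IEEE Transactions on Automatic Control}, 2012.
\bibitem{su} W.~Su, S.~Boyd and E.~J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. \emph{JMLR}, 2016.
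\bibitem{ush1} K.~Ushiyama, S.~Sato and T.~Matsuo. Essential convergence rate of ordinary differential equations appearing in optimization. arXiv:2206.02599, 2022.
\bibitem{ush2} K.~Ushiyama, S.~Sato and T.~Matsuo. Essential convergence rates of continuous-time models for optimization methods. arXiv:2512.23317, 2025.
\bibitem{wibisono} A.~Wibisono, A.~C. Wilson and M.~I. Jordan. A variational perspective on accelerated methods in optimization. \emph{PNAS}, 2016.
\bibitem{wilson} A.~C. Wilson, B.~Recht and M.~I. Jordan. A Lyapunov analysis of accelerated methods in optimization. \emph{JMLR}, 2021.
\bibitem{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{yue} P.~Yue, C.~Fang and Z.~Lin. On the lower bound of minimizing Polyak-\L{}ojasiewicz functions. \emph{COLT}, 2023.
\bibitem{zhou} Y.~Zhou, M.~Li and M.~Nagahara. Finite-time optimization via scaled gradient-momentum flows. arXiv:2604.12751, 2026.
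\end{thebibliography}

\end{document}
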